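# A Doubly Stochastic Theory for the Efficiency of Bootstrapping in TD(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sutton (1999) asked for a proof that bootstrapping methods are more efficient than Monte Carlo methods. We answer this question for tabular prediction. The key observation is that the targets of TD(λ) are tied to each other by a doubly stochastic matrix on every sample path. It follows that, apart from an exponentially decaying initialization term, TD(λ) is never less accurate than Monte Carlo. This holds with constant one, for every chain, state, stepsize α, parameter λ and sample size. Averaged TD(λ) removes at least a fraction 1 − max(α, λ) of the excess long-run variance of Monte Carlo over the efficient variance. These results cover the usual online algorithm when episodes do not revisit states, and its backward-sweep form on every finite irreducible chain. For tasks with horizon $H$ and $m$ visits per state, matching upper and lower bounds show that the best worst-case lookahead is $1/(1-\lambda)\asymp\max(1,H/m^{2/3})$. Finally, every other average of $n$-step returns, including $n$-step TD itself for $n\ge2$, is less efficient than Monte Carlo on some task.

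## 1 Introduction

A value function can be learned by averaging observed returns, which is the Monte Carlo method. It can also be learned by *bootstrapping*, that is, by moving each estimate toward other estimates. The algorithm TD(λ) of Sutton (1988) interpolates between full bootstrapping (λ = 0) and Monte Carlo (λ = 1). In experiments, λ = 1 is usually a poor choice, and an intermediate λ is usually best. Sutton (1999) listed the explanation of this pattern, under the name *efficiency of bootstrapping*, among the main open problems of reinforcement learning.

Chen, Maguluri, Shakkottai and Shanmugam (2021) approached the problem through a Lyapunov theory for Markovian stochastic approximation. Their bounds for $n$-step TD and TD(λ) contain one term that favors bootstrapping and one that opposes it. However, a comparison of upper bounds cannot show that one algorithm is better than another. In this paper we compare the errors themselves, on each instance, and we prove lower bounds that locate the best λ.

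### 1.1 Main Contributions

**TD(λ) Dominates Monte Carlo.** For every α ∈ (0,1] and λ ∈ [0,1], the root-mean-square error of TD(λ) at any state is at most that of Monte Carlo plus an initialization term (Theorem 2.1). This holds for the last iterate and for tail averages. The properties of the chain affect only the exponential rate at which the initialization term decays.

**The Size of the Gain.** Let $\Sigma_1$ be the long-run variance of Monte Carlo, and let $\Sigma_0$ be that of the efficient model-based estimator. After the initialization is forgotten, an average of $N$ targets of TD(λ) has mean-square error at most
$$\frac{\Sigma_0+\max(\alpha,\lambda)(\Sigma_1-\Sigma_0)}{N}$$
for every $N$ (Theorem 2.3). As α → 0, the long-run variance becomes a power series in $\lambda^2$ with nonnegative coefficients. In particular, the asymptotic covariance matrix of TD(λ) is nondecreasing in λ on every chain (Corollary 3.2).

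**Every Convex Loss.** On finite-horizon tasks, online TD(λ) is, up to initialization, a conditional expectation of a Monte Carlo estimator. The domination therefore extends to all convex losses (Theorem 3.3).

**The Optimal Amount of Bootstrapping.** We determine the worst-case error of tuned TD(λ) as a function of λ, up to absolute constants (Theorem 3.4). It is U-shaped. When $1\ll m\ll H^{3/2}$, an intermediate λ beats both endpoints by polynomial factors.

**Only the λ-Return Has This Property.** Among all averages of $n$-step returns, only the geometric ones are never less efficient than Monte Carlo (Theorem 3.5).

All results concern tabular, on-policy prediction. When states can recur within the reach of a trace, the finite-sample results apply to the backward sweep (1) below. For the forward algorithm in that case, we prove only the asymptotic ordering.

### 1.2 Motivation and Technical Approach

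#### 1.2.1 Illustration via a Two-Step Task

Suppose several start states, one of which is $s$, lead to a common state that pays a reward of variance one. Monte Carlo estimates the value of $s$ from the $N$ rewards that follow $s$, with variance $1/N$. In episode $k$, TD(λ) uses the target
$$\lambda R_k+(1-\lambda)\sum_{d\ge1}\alpha(1-\alpha)^{d-1}R_{k-d}.$$
Each target hands out total weight one. Each reward also *receives* total weight at most one from all targets together. Hence the $N$ targets at $s$ put weights $W_k\in[0,1]$ on the rewards, with $\sum_kW_k=N$. Their average has variance $\sum_kW_k^2/N^2\le1/N$.

#### 1.2.2 Reformulation through a Doubly Stochastic Matrix

The same accounting works on any trajectory, because every visit to a state is both an arrival and a departure. TD(λ) continues each arrival with a mixture of departures from the same state. The mixing weights form a convolution in the visit count, so both their rows and their columns sum to one.

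#### 1.2.3 Reversing Time

The transpose of this matrix describes TD(λ) on the time-reversed chain. Consequently, the weight that TD(λ) gives to a transition is itself a TD(λ) estimate of the weight that the efficient estimator would give to it. The error of this second estimate is exactly what produces the excess variance of TD(λ).

### 1.3 Related Literature

Sutton (1988) showed that batch TD(0) computes the model-based, or certainty-equivalence, estimate. Cheikhi and Russo (2023) computed the exact ratio between its asymptotic error and that of Monte Carlo, and explained the gain by the pooling of trajectories. Their result compares the two endpoints, for batch estimators, as the sample size tends to infinity.

Grünewälder and Obermayer (2011) obtained the minimum-variance unbiased estimator by Rao–Blackwellization, averaging over the ways of reassembling the observed transitions into paths. Our Theorem 3.3 uses the same idea of reassembly, and shows that the incremental algorithm performs it implicitly. They also gave examples showing that TD and Monte Carlo are not ordered in general. This is consistent with our results, which match the averaging weights of the two methods and isolate the effect of initialization.

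Further work is discussed in Section 3, next to the corresponding results.

## 2 Bootstrapping along a Markovian Trajectory

### 2.1 Problem Setting

A fixed policy π generates states $S_t$ in a finite set $\mathcal S$ and rewards $R_t$. Let $\mathcal F_t$ be generated by $S_0,R_0,\dots,R_{t-1},S_t$. The initial state is arbitrary.

**Assumption 2.1.** Given $\mathcal F_t$, the law of $(R_t,S_{t+1})$ depends only on $S_t$, and $R_t$ has finite variance. The transition matrix $P$ is irreducible, with stationary distribution κ. The discount function $\gamma:\mathcal S\to[0,1]$ is not identically one.

A constant γ gives a discounted continuing task. An episodic task is obtained by setting γ = 0 at the final states of an episode and restarting from a fixed distribution.

Write $\gamma_t=\gamma(S_t)$, $P_\gamma(x,y)=\gamma(x)P(x,y)$ and $M=(I-P_\gamma)^{-1}$. The *return* from time $t$ is $\sum_{j\ge0}\gamma_t\cdots\gamma_{t+j-1}R_{t+j}$. Given $S_t=x$, it has mean $V_\pi(x)$ and variance $v(x)$. Define
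$$\xi_t=R_t+\gamma_tV_\pi(S_{t+1})-V_\pi(S_t),\qquad \sigma^2(x)=\mathbb E[\xi_t^2\mid S_t=x].$$

**The algorithm.** Fix α ∈ (0,1], λ ∈ [0,1], an initial table $V_0$, and an almost surely finite stopping time $T$. Set $V=V_0$ and $U=V_0(S_T)$. For $t=T-1,\dots,0$, perform in order
$$G_t=R_t+\gamma_tU,\qquad U\leftarrow\lambda G_t+(1-\lambda)V(S_t),\qquad V(S_t)\leftarrow V(S_t)+\alpha\big(G_t-V(S_t)\big).\tag{1}$$
This is the λ-return algorithm, run in one backward pass.

**Remark.** In an episodic task, (1) treats one episode at a time. The episodes are i.i.d., so we may number them from the newest to the oldest. Then (1) processes each episode as soon as it ends. If no state repeats within an episode, it produces exactly the same table as online TD(λ) with accumulating traces. Indeed, updates made earlier in the episode then affect neither $V(S_t)$ nor $V(S_{t+1})$.

**The estimators.** Fix a state $s$, visited at times $t_1<t_2<\cdots$. Put $G_t=V_0(S_t)$ for $t\ge T$. For weights $a_1\ge a_2\ge\dots\ge0$ with sum one, let
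$$\hat V(s)=\sum_ia_iG_{t_i}.$$
Two choices are of interest.

- The *last iterate* has $a_i=\alpha(1-\alpha)^{i-1}$. Then $\hat V(s)$ is the final table entry.
- The *tail average* has $a_i=1/N$ for $i\le N$. Then $\hat V(s)$ averages the last $N$ targets computed at $s$.

Let $\hat V_{\rm MC}(s)$ be the estimator with the same weights applied to the complete returns. In the two cases this is constant-α Monte Carlo in its steady state, and the sample mean of $N$ returns.

By linearity,
$$\hat V(s)-V_\pi(s)=Z+\beta,\qquad|\beta|\le\theta\,\|V_0-V_\pi\|_\infty.\tag{2}$$
Here $Z$ is the error when $V_0=V_\pi$, and θ ∈ [0,1] is the total weight that $\hat V(s)$ puts on the initial table.

### 2.2 Finite-Sample Guarantees

Let $\rho=\mathbb E[\gamma_{t_1}\cdots\gamma_{t_2-1}]<1$ be the expected discount between two visits to $s$. Write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

**Theorem 2.1.** *Under Assumption 2.1, for all α, λ, $T$ and all weights as above, we have $\mathbb EZ=0$ and*
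$$\mathbb EZ^2\le v(s)\sum_{i,j}a_ia_j\rho^{|i-j|}=\mathbb E\big(\hat V_{\rm MC}(s)-V_\pi(s)\big)^2.$$
*Consequently,*
$$\|\hat V(s)-V_\pi(s)\|_{L^2}\le\|\hat V_{\rm MC}(s)-V_\pi(s)\|_{L^2}+\|V_0-V_\pi\|_\infty\sqrt{\mathbb E\theta}.$$

Thus the only possible cost of bootstrapping is slower forgetting of the initial table. To bound this cost, let $H=\max_x\sum_yM(x,y)$ be the effective horizon. Let $t_{\rm hit}$ be the largest expected hitting time between two states, and set
$$t_*=2\left\lceil t_{\rm hit}+H+\frac{1+(1-\lambda)H}{\alpha\,\kappa_{\min}}\right\rceil .$$

**Proposition 2.2.** *For the tail average and every integer $b\ge0$,*
$$\mathbb E\theta\le\mathbb P(T<t_N+b)+2^{-\lfloor b/t_*\rfloor}.$$
*For the last iterate, the same bound holds with $t_N$ replaced by $0$.*

We next quantify the gain. In the following definitions, $(S_t)_{t\in\mathbb Z}$ is stationary. For $f:\mathcal S\to\mathbb R$, let $h$ solve the time-reversed Bellman equation, and let ζ be its temporal difference:
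$$h(x)=f(x)+\mathbb E[\gamma_{-1}h(S_{-1})\mid S_0=x],\qquad\zeta_u=f(S_u)+\gamma_{u-1}h(S_{u-1})-h(S_u).$$
Explicitly, $\kappa(x)h(x)=\sum_y\kappa(y)f(y)M(y,x)$. Define the nonnegative quadratic forms
$$C_0[f]=\mathbb E\big[h(S_0)^2\sigma^2(S_0)\big],\qquad C_j[f]=\mathbb E\Big[\Big(\prod_{i=1}^{j-1}\gamma_{-i}^2\Big)\zeta_{1-j}^2\,\sigma^2(S_0)\Big]\quad(j\ge1).$$
Set
$$\Sigma_\lambda[f]=C_0[f]+\sum_{j\ge1}\lambda^{2j}C_j[f],\qquad\Sigma_\lambda=\Sigma_\lambda[\mathbf 1_s]/\kappa(s).\tag{3}$$
The endpoints are
$$\Sigma_0=\kappa(s)\sum_x\frac{M(s,x)^2\sigma^2(x)}{\kappa(x)},\qquad\Sigma_1=v(s)\frac{1+\rho}{1-\rho}.$$
The first is the asymptotic variance, per visit to $s$, of the certainty-equivalence estimator (cf. Cheikhi and Russo, 2023). The second is that of Monte Carlo; see Appendix A.4.

**Theorem 2.3.** *Under Assumption 2.1, the limit $\Sigma_{\alpha,\lambda}=\lim_{N\to\infty}\lim_{T\to\infty}N\,\mathbb EZ^2$ for the tail average exists. It has the following properties.*

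1. *For all $T$ and all weights, $\mathbb EZ^2\le\Sigma_{\alpha,\lambda}\sum_ia_i^2$.*
2. *$\Sigma_\lambda\le\Sigma_{\alpha,\lambda}\le\Sigma_0+\max(\alpha,\lambda)(\Sigma_1-\Sigma_0)$.*
3. *For λ < 1,*
$$\sqrt{\Sigma_{\alpha,\lambda}-\Sigma_0}\le\sqrt{\Sigma_\lambda-\Sigma_0}+\sqrt{\tfrac{\alpha}{1-\lambda}(\Sigma_1-\Sigma_0)}.$$
*In particular, $\Sigma_{\alpha,\lambda}\to\Sigma_\lambda$ as α → 0.*

This gives a dichotomy at every state of every chain. Either $\Sigma_1=\Sigma_0$, and Monte Carlo is already efficient, or *every* choice of α < 1 and λ < 1 has strictly smaller long-run variance than Monte Carlo.

### 2.3 Outline of the Proof

The full proofs are in Appendix A.

#### 2.3.1 A Walker on the Data

Unrolling (1) expresses each target as the expected return of a walker that moves on the recorded trajectory. The walker follows one transition, then skips a random number of visits to the state it has reached, and repeats. The times it uses are stopping times. Its own path therefore has the law of the original process.

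#### 2.3.2 Using the Column Sums

We have $Z=\sum_{t<T}W_t\xi_t$, where the weights $W_t$ are adapted. Hence $\mathbb EZ^2=\mathbb E\sum_{t<T}W_t^2\sigma^2(S_t)$. The columns of the walker's transition matrix sum to at most one. Jensen's inequality then bounds $W_t^2$ by an expectation over a single walker, and the resulting expression is at most the variance of Monte Carlo. For Theorem 2.3, we run the walker backward and expand $W_t-h(S_t)$ in the reverse martingale differences $\zeta_u$.

## 3 Efficiency of Temporal-Difference Algorithms

### 3.1 Discounted Prediction from a Single Trajectory

#### 3.1.1 Finite-Sample Bounds

**Corollary 3.1.** *Let γ be constant, let $R_t\in[0,1]$, and let $V_0=0$. For every α, λ and $0<\epsilon\le1/(1-\gamma)$, a tail average reaches root-mean-square error ε at $s$ with a trajectory of expected length*
$$\frac{4\,\Sigma_{\alpha,\lambda}}{\kappa(s)\,\epsilon^2}+\mathcal O\Big(t_*\log\frac{2}{(1-\gamma)\epsilon}\Big),\qquad\text{where }\ \Sigma_{\alpha,\lambda}\le\Sigma_1\le\frac1{2(1-\gamma)^3}.$$

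The leading term contains no mixing time, and the stepsize need not shrink with ε. A worst-case trade-off in λ, such as the one suggested by the bounds of Chen et al. (2021), is absent from the bound $1/(2(1-\gamma)^3)$. The benefit of small λ is instance-dependent, and its cost is confined to the second term.

#### 3.1.2 The Forward Algorithm

Under Assumption 2.1, let $e_x$ be the unit vector of state $x$, and let
$$z_0=\sum_{j\ge0}\lambda^j\gamma_{-1}\cdots\gamma_{-j}\,e_{S_{-j}}$$
be the stationary eligibility trace. Define
$$A_\lambda=\mathbb E\big[z_0(e_{S_0}-\gamma_0e_{S_1})^\top\big],\qquad\Omega_\lambda=A_\lambda^{-1}\,\mathbb E\big[\sigma^2(S_0)z_0z_0^\top\big]\,A_\lambda^{-\top}.$$
The matrix $\Omega_\lambda$ is the standard asymptotic covariance of least-squares TD(λ), and of forward TD(λ) with diminishing stepsizes and iterate averaging (Konda, 2002). Let $\mathcal K=\operatorname{diag}(\kappa)$.

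**Corollary 3.2.** *For every $f$, we have $f^\top\mathcal K\Omega_\lambda\mathcal Kf=\Sigma_\lambda[f]$. Hence $\Omega_\lambda\preceq\Omega_{\lambda'}$ whenever $0\le\lambda\le\lambda'\le1$.*

Both corollaries are proved in Appendix B.

#### 3.1.3 Related Literature on Markovian TD-Learning

Mou et al. (2022) gave instance-dependent bounds for averaged TD(λ), with higher-order terms that involve the dimension and the mixing time. With a constant stepsize, forward linear stochastic approximation on Markovian data is generally biased (Huo et al., 2023). This is the reason for using the backward order in (1).

Backward replay goes back to Lin (1992). Agarwal et al. (2022) used it to recover a martingale structure, as we do. The time-reversed Bellman equation appears in work on expected eligibility traces (van Hasselt et al., 2021).

### 3.2 Finite-Horizon Prediction: Online TD(λ)

Now suppose that the states form layers $0,\dots,H-1$. Each episode visits one state of each layer, in order, and γ = 1 except on the last layer. We observe $K$ episodes. In this setting (1) is ordinary online TD(λ).

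#### 3.2.1 Properties of the Algorithm

In this subsection the nonnegative weights $a_i$ still sum to one. They need not be monotone, and they may depend on the set of episodes that visit $s$.

**Theorem 3.3.** *On an enlarged probability space there are i.i.d. returns $G'_1,G'_2,\dots$ from $s$, independent of the set of episodes that visit $s$, such that*
$$Z=\mathbb E\Big[\sum_ia_iG_i'\ \Big|\ \text{data}\Big]-V_\pi(s).$$
*Hence $\mathbb E\phi(Z)\le\mathbb E\phi\big(\hat V_{\rm MC}(s)-V_\pi(s)\big)$ for every convex $\phi:\mathbb R\to\mathbb R$.*

Every moment bound and every Chernoff bound for Monte Carlo therefore holds for $Z$, with the same constants.

#### 3.2.2 The Optimal Choice of λ

Define the *lookahead* $L=\min\{H,1/(1-\lambda)\}$. Below, $c$ and $C$ are positive absolute constants.

The lower bound uses one explicit task, which we call the *fan*. Each layer has $H\ge2$ states. The states in layers 0 and 1 are uniform and independent. From layer 1 onward, the episode follows one of $H$ disjoint deterministic lanes. All rewards are independent fair signs, and $V_0\equiv\sqrt H$. For a state $s$ in layer 0, we have $\Sigma_0\le2$ and $\Sigma_1=H$.

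**Theorem 3.4.** *Let $m\ge2^{12}$.*

1. *Suppose that $\sigma^2(x)\le1$ for all $x$ and $\|V_0-V_\pi\|_\infty\le\sqrt H$. Suppose that $K$ is even and that an episode visits each state with probability at least $m/K$. Let $\hat V(s)$ average the targets at $s$ from the last $K/2$ episodes, and let it equal $V_0(s)$ if there are none. If $L\ge16H/m$ and $\alpha=4(H/L+2\log m)/m$, then*
$$\mathbb E\big(\hat V(s)-V_\pi(s)\big)^2\le C\left(\frac{\Sigma_0+L}{m}+\frac{H^{3/2}}{m^2\sqrt L}\right).$$
2. *On the fan with $K=mH$, for every α ∈ (0,1] and all weights,*
$$\mathbb E\big(\hat V(s)-V_\pi(s)\big)^2\ge\begin{cases}H/32,&L\le H/(64m),\\[1mm] c\left(\dfrac Lm+\dfrac{H^{3/2}}{m^2\sqrt L}\right),&\text{otherwise.}\end{cases}$$

The proofs are in Appendix C. The fan satisfies the hypotheses of part 1, so the bounds match over the tasks in part 1 with $\Sigma_0\le2$. They are minimized, up to constants, at
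$$\frac1{1-\lambda}\asymp\max\Big\{1,\frac{H}{m^{2/3}}\Big\}.$$
With the best constant stepsize, the worst-case errors have the following orders.

| Method | Mean-square error |
|---|---|
| Monte Carlo | $H/m$ |
| TD(0), $m\le H/64$ | at least $H/32$ |
| TD(0), $m\ge16H$ | $1/m+H^{3/2}/m^2$ |
| TD(λ), best λ | $1/m+H/m^{5/3}$ |

The two sides of the U have different causes. A long lookahead keeps the noise of $L$ steps from being pooled across episodes. A short lookahead propagates information slowly. It therefore forces a large stepsize, which makes the bootstrapped values noisy.

#### 3.2.3 Related Literature on the Choice of λ

Singh and Dayan (1998) derived exact recursions for the error of TD(λ) and evaluated them on particular chains. Kearns and Singh (2000) proved upper bounds in a *phased* model, in which every state receives fresh independent trajectories, and they recommended decreasing λ over time. Pan and Schölkopf (2026) study the variance of multi-step TD in the phased model. The upper bound of Chen et al. (2021) is minimized by a lookahead of the order of the effective horizon. Theorem 3.4 uses shared trajectories, includes a lower bound, and shows how the best lookahead shrinks with the sample size.

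### 3.3 Other Multi-Step Methods: $n$-Step TD

#### 3.3.1 A Characterization of the λ-Return

Let ω be a probability distribution on $\{1,2,\dots,\infty\}$. The *ω-return algorithm* updates each visited state after each episode, with stepsize α, toward the ω-average of its $n$-step returns. A point mass gives $n$-step TD. The geometric law $\omega_n=(1-\lambda)\lambda^{n-1}$ gives TD(λ), where λ = 1 means $\omega_\infty=1$.

**Theorem 3.5.** *Suppose ω is not geometric. Then there are δ > 0 and an episodic task without repeated states with the following property. At the start state $s$, the mean of $N$ returns has mean-square error $1/N$. For every α, every $V_0$ and every burn-in, the average $\hat V(s)$ of the last $N$ targets of the ω-return algorithm satisfies*
$$\liminf_{N\to\infty}N\,\mathbb E\big(\hat V(s)-V_\pi(s)\big)^2\ge1+\delta.$$
*For $n$-step TD with $2\le n<\infty$, one can take δ = 1/4.*

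The proof is in Appendix D. Together with Theorem 2.1, this characterizes TD(λ) among the ω-return algorithms.

#### 3.3.2 Related Literature on Compound Returns

Daley et al. (2024) showed, under a model for the covariances of temporal differences, that averaging $n$-step returns reduces the variance of a single target at a given contraction rate. Theorem 3.5 concerns the learned estimate and makes no such modeling assumption.

## 4 Conclusion

In tabular prediction, bootstrapping with the λ-return redistributes weight among the observed transitions in a doubly stochastic way. This cannot increase the variance, and for α, λ < 1 it reduces the long-run variance whenever Monte Carlo is inefficient. Its only cost is slower forgetting of the initial table. Balancing the two effects gives a sharp U-shaped dependence on λ. Function approximation, off-policy sampling, and lower bounds for time-varying α and λ remain outside the scope of these results.

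# Appendices

## A Proofs for Section 2

### A.1 The Walker

Define the delay distribution
$$\nu(0)=\lambda,\qquad\nu(d)=(1-\lambda)\alpha(1-\alpha)^{d-1}\quad(d\ge1).$$
Let $u^{[d]}$ be the time of the $d$-th visit to $S_u$ after time $u$, with $u^{[0]}=u$. Put $\Lambda(u,u^{[d]})=\nu(d)$, and let all other entries of Λ be zero. Define
$$\Pi(t,u)=\Lambda(t+1,u),\qquad w=\sum_{j\ge0}(\gamma\Pi)^j,\qquad\text{where }(\gamma\Pi)(t,u)=\gamma_t\Pi(t,u).$$
We record three properties.

- The matrix Π is strictly upper triangular, and its rows sum to one.
- The columns of Π sum to at most one, since each delay $d$ contributes to a given column at most once.
- The entries $\Pi(t,u)$ and $w(t,u)$ depend only on $S_t,\dots,S_u$.

Just before (1) processes time $u$, the table entry at $S_u$ equals $\sum_{d\ge1}\alpha(1-\alpha)^{d-1}G_{u^{[d]}}$. Therefore, for $t<T$,
$$G_t-V_\pi(S_t)=\xi_t+\gamma_t\sum_u\Pi(t,u)\big(G_u-V_\pi(S_u)\big).\tag{4}$$

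Let $D_1,D_2,\dots$ be i.i.d. with law ν, independent of the data. Write $\mathbb E_D$ for the expectation over these delays alone. The *walker* started at $X_0$ moves by $X_j=(X_{j-1}+1)^{[D_j]}$. Given the data, it is a Markov chain with transition matrix Π.

The delays can also be generated by coins. On arriving at a state, the walker uses the next transition with probability λ. Otherwise it *waits*, and it *boards* at each later visit to that state with probability α.

**Lemma A.1.** *Let $X_0$ be a finite stopping time. Given $\mathcal F_{X_0}$, the sequence $(S_{X_j},R_{X_j})_{j\ge0}$ has the law of the original process started at $S_{X_0}$.*

*Proof.* Condition on the delays. The $X_j$ are then finite stopping times, with $X_{j+1}\ge X_j+1$ and $S_{X_{j+1}}=S_{X_j+1}$. Apply the strong Markov property at each $X_j$. ∎

### A.2 Proof of Theorem 2.1

Put $f_{t_i}=a_i$, and $f_t=0$ at all other times. Let $W_u=\sum_tf_tw(t,u)$, which is $\mathcal F_u$-measurable. Unrolling (4) gives $Z=\sum_{u<T}W_u\xi_u$. The $\xi_u$ are martingale differences. Thus, once the expectation below is shown to be finite, we have $\mathbb EZ=0$ and
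$$\mathbb EZ^2=\mathbb E\sum_{u<T}W_u^2\sigma^2(S_u).\tag{5}$$

Write $W_u=f_u+\bar W_u$, where $\bar W_u=\sum_t\Pi(t,u)\gamma_tW_t$. By the bound on the column sums and the Cauchy–Schwarz inequality,
$$W_u^2\le f_u^2+2f_u\bar W_u+\sum_t\Pi(t,u)\gamma_t^2W_t^2.\tag{6}$$
Iterating (6), which terminates because Π is strictly upper triangular, we get
$$W_u^2\le\sum_t\big(f_t^2+2f_t\bar W_t\big)\sum_{j\ge0}(\gamma^2\Pi)^j(t,u).$$
The centered return from time 0 equals $\sum_j\gamma_0\cdots\gamma_{j-1}\xi_j$. Hence Lemma A.1 gives
$$\mathbb E\Big[\sum_{j,u}(\gamma^2\Pi)^j(t,u)\sigma^2(S_u)\ \Big|\ \mathcal F_t\Big]=v(S_t).$$
Since $f_t=0$ unless $S_t=s$, it follows that
$$\mathbb E\sum_uW_u^2\sigma^2(S_u)\le v(s)\Big(\sum_ia_i^2+2\,\mathbb E\sum_tf_t\bar W_t\Big).$$

Next,
$$\sum_tf_t\bar W_t=\sum_ia_i\,\mathbb E_D\Big[\sum_{j\ge1}\gamma_{X_0}\cdots\gamma_{X_{j-1}}f_{X_j}\ \Big|\ X_0=t_i\Big].$$
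The walker started at $t_i$ makes its $l$-th return to $s$ at a visit with index at least $i+l$. The value of $f$ there is at most $a_{i+l}$. By Lemma A.1, the expected discount at that return is $\rho^l$. Therefore
$$\mathbb E\sum_tf_t\bar W_t\le\sum_i\sum_{l\ge1}a_ia_{i+l}\rho^l.\tag{7}$$
This proves the bound on $\mathbb EZ^2$.

For λ = 1 we have $\Pi(t,t+1)=1$, so (6) and (7) are equalities. In that case $\sum_{u\ge0}W_u\xi_u$ is the error of $\hat V_{\rm MC}(s)$, which proves the formula for Monte Carlo. The last claim follows from (2) and $\theta^2\le\theta$. ∎

### A.3 Proof of Proposition 2.2

Start the walker at $t_i$ with probability $a_i$. Kill it with probability $1-\gamma_t$ whenever it uses the transition at time $t$. By (4), $\mathbb E\theta$ is the probability that it is alive at time $T$.

Consider a living walker at any stopping time, with its delays generated by coins. The mean return time to a state $x$ is $1/\kappa(x)$. Hence the walker uses its next transition within expected time $t_{\rm hit}+1/(\alpha\kappa_{\min})$. By Lemma A.1, it then uses at most $H$ transitions in expectation. Each takes one step and is followed by a wait of conditional mean at most $(1-\lambda)/(\alpha\kappa_{\min})$.

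Its expected remaining life is therefore at most $t_*/2$. By Markov's inequality, it survives each further block of $t_*$ steps with conditional probability at most 1/2. For the tail average, the walker has started by time $t_N$. For the last iterate, it is a walker waiting for $s$ at time 0. Both bounds follow. ∎

### A.4 Proof of Theorem 2.3

**Step One: The Stationary Weights.** For $l\ge0$, define
$$c(l)=\mathbb E\sum_uw(t_i,u)\,w(t_{i+l},u)\,\sigma^2(S_u)\ge0.$$
By the strong Markov property, this does not depend on $i$, even conditionally on $\mathcal F_{t_i}$. By (5),
$$\mathbb EZ^2\le\sum_{i,j}a_ia_j\,c(|i-j|),$$
with equality in the limit $T\to\infty$. Monotone convergence gives $\Sigma_{\alpha,\lambda}=c(0)+2\sum_{l\ge1}c(l)$. Part 1 follows from $a_ia_j\le(a_i^2+a_j^2)/2$.

Now take the two-sided stationary chain, on which Λ and Π are doubly stochastic. Let $f=\mathbf 1_s$ and $W_0=\sum_{t\le0}f(S_t)w(t,0)$. Expand $W_0^2$ as a sum over pairs of times, and shift the earlier time of each pair to 0. This gives
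$$\mathbb E\big[W_0^2\sigma^2(S_0)\big]=\kappa(s)\,\Sigma_{\alpha,\lambda}.\tag{8}$$

**Step Two: The Backward Walker.** Set $X_0=0$. Let $U_j$ be the time of the $D_j$-th visit to $S_{X_{j-1}}$ before $X_{j-1}$, with $U_j=X_{j-1}$ if $D_j=0$. Let $X_j=U_j-1$ and $\Gamma_j=\gamma_{X_1}\cdots\gamma_{X_j}$.

Given the data, $(X_j)$ has transition matrix $\Pi^\top$. Hence $W_0=\mathbb E_D\sum_{j\ge0}\Gamma_jf(S_{X_j})$. As in Lemma A.1, $(S_{X_j})_j$ has the law of $(S_{-j})_j$. In particular, $\|\Gamma_j\|_{L^2}$ decays geometrically, so the series below converge in $L^2$.

Since $S_{U_j}=S_{X_{j-1}}$, telescoping gives
$$W_0=h(S_0)+\sum_{u\le0}p_u\zeta_u,\qquad p_u=\mathbb E_D\sum_{j\ge1}\Gamma_{j-1}\mathbf 1\{U_j=u\}=(\Lambda w)(u,0).$$
The coefficient $p_u$ depends only on $S_u,\dots,S_0$, and $\mathbb E[\zeta_u\mid S_u,S_{u+1},\dots]=0$. The terms are therefore orthogonal under the weight $\sigma^2(S_0)$. By (8),
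$$\kappa(s)(\Sigma_{\alpha,\lambda}-\Sigma_0)=\|p\|_*^2,\qquad\text{where }\ \|p\|_*^2:=\mathbb E\sum_{u\le0}p_u^2\zeta_u^2\sigma^2(S_0).\tag{9}$$

**Step Three: Bounding the Coefficients.** The law of the backward walker's path gives
$$\mathbb E\big[\Gamma_{j-1}^2\zeta_{U_j}^2\sigma^2(S_0)\big]=C_j[f].\tag{10}$$
Generate the delays by coins, scanning time backward. When the scan reaches $u$, the walker selects $u$ with probability λ if it has just stepped to $u$. It selects $u$ with probability α if it is waiting for $S_u$, and otherwise it does not select $u$. So, given the data, the probability that $u$ is one of the $U_j$ is at most $\max(\alpha,\lambda)$.

The $U_j$ are distinct. The Cauchy–Schwarz inequality therefore yields
$$p_u^2\le\max(\alpha,\lambda)\,\mathbb E_D\sum_{j\ge1}\Gamma_{j-1}^2\mathbf 1\{U_j=u\}.$$
With (9) and (10), this proves the upper bound in part 2.

Next write $p=p'+p''$, where $p'$ collects the terms with $D_1=\dots=D_j=0$. Then $p'_{1-j}=\lambda^j\prod_{i=1}^{j-1}\gamma_{-i}$, so
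$$\|p'\|_*^2=\kappa(s)(\Sigma_\lambda-\Sigma_0).$$
Since $p''\ge0$, the lower bound in part 2 follows. For λ = 1 we have $p''=0$. Hence $\Sigma_1=\Sigma_{\alpha,1}$, which equals $v(s)(1+\rho)/(1-\rho)$ by the equality case of Theorem 2.1.

Finally, a walker that contributes to $p''_u$ last boarded at some time $u+i$ and then drew $i$ zero delays. Given the data, this has probability at most $\sum_{i\ge0}\alpha\lambda^i=\alpha/(1-\lambda)$. The same Cauchy–Schwarz argument gives
$$\|p''\|_*^2\le\frac{\alpha}{1-\lambda}\,\kappa(s)(\Sigma_1-\Sigma_0).$$
The triangle inequality for $\|\cdot\|_*$ proves part 3. ∎

## B Proofs for Section 3.1

### B.1 Proof of Corollary 3.1

Here $H=1/(1-\gamma)$. Take
$$N=\lfloor4\Sigma_{\alpha,\lambda}/\epsilon^2\rfloor+1,\qquad b=t_*\lceil2\log_2(2H/\epsilon)\rceil,\qquad T=t_N+b.$$
By Theorem 2.3 and Proposition 2.2, both terms in (2) have $L^2$ norm at most ε/2. Moreover, $\mathbb ET\le t_{\rm hit}+(N-1)/\kappa(s)+b$. Finally, $v(s)\le H^2/4$ and ρ ≤ γ give $\Sigma_1\le H^3/2$. ∎

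### B.2 Proof of Corollary 3.2

Summing over the lags of the trace gives $A_\lambda=\mathcal K(I-\lambda P_\gamma)^{-1}(I-P_\gamma)$. The definition of $h$ gives $f^\top\mathcal KM=h^\top\mathcal K$ and $h^\top\mathcal KP_\gamma=(h-f)^\top\mathcal K$. Hence
$$f^\top\mathcal KA_\lambda^{-1}=\big(h-\lambda(h-f)\big)^\top.$$
Multiplying by $z_0$ and collecting powers of λ, we obtain
$$f^\top\mathcal KA_\lambda^{-1}z_0=h(S_0)+\sum_{j\ge1}\lambda^j\Big(\prod_{i=1}^{j-1}\gamma_{-i}\Big)\zeta_{1-j}.$$
The terms are orthogonal under the weight $\sigma^2(S_0)$, so $f^\top\mathcal K\Omega_\lambda\mathcal Kf=\Sigma_\lambda[f]$. This is nondecreasing in λ by (3), and $\mathcal K$ is invertible. ∎

## C Proofs for Section 3.2

Episodes are numbered from the newest to the oldest. Layers before that of $s$ do not affect the targets at $s$, so we take $s$ in layer 0. Write $\eta=1-\lambda$.

### C.1 Proof of Theorem 3.3

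For each layer $l\ge1$, let $\Pi_l$ be the following $K\times K$ matrix. Its $(k,k')$ entry is $\nu(d)$ if $k'$ is the $d$-th episode after $k$ with the same state in layer $l$, where $d=0$ means $k'=k$. All other entries are zero. This matrix is doubly substochastic and depends only on the states in layer $l$.

Every doubly substochastic matrix is a convex combination of partial permutation matrices (Mirsky, 1959). Using independent randomness for each layer, draw a partial permutation matrix $\tilde\Pi_l$ from such a decomposition of $\Pi_l$. It connects only episodes that share their state in layer $l$.

Start one walker in each episode that visits $s$. A walker follows the transition of its episode into layer $l$, and then moves to the episode prescribed by $\tilde\Pi_l$. If none is prescribed, it finishes with fresh independent transitions. For indices $i$ beyond the number of visits, let walker $i$ use fresh transitions throughout. Let $G_i'$ be the total reward of walker $i$.

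Reveal the construction layer by layer. At each layer, the walkers that remain in the data occupy distinct episodes, whose next transitions have not been revealed. So all walkers make conditionally independent transitions with the correct laws. Hence the $G_i'$ are i.i.d. returns, independent of the states in layer 0.

Given the data, the matrices $\tilde\Pi_l$ are independent with means $\Pi_l$. Each walker by itself therefore moves as in Appendix A.1. A fresh continuation from $x$ has mean $V_\pi(x)$. By (4), $\mathbb E[G_i'\mid\text{data}]$ equals the target $G_{t_i}$ computed with $V_0=V_\pi$. This proves the representation, and Jensen's inequality gives the second claim. ∎

### C.2 Proof of Theorem 3.4 (1)

**Lemma C.1.** *If $\sigma^2(x)\le1$ for all $x$ and α ≤ 1/2, then $\Sigma_{\alpha,\lambda}\le\Sigma_0+6L+4\alpha\sqrt{HL}$.*

*Proof.* By (9) and stationarity,
$$\kappa(s)(\Sigma_{\alpha,\lambda}-\Sigma_0)\le\mathbb E\Big[\zeta_0^2\sum_t(\Lambda w)(0,t)^2\Big].$$
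Since $h(s)=M(s,s)=1$, we have
$$\mathbb E\zeta_0^2=\mathbb E[\gamma_0^2h(S_0)^2]-\mathbb E[(h-f)(S_0)^2]\le\kappa(s)(2h(s)-1)=\kappa(s).$$
The row $(\Lambda w)(0,\cdot)$ is the sum of the vectors $y_j=(\Lambda(\gamma\Pi)^{j-1})(0,\cdot)$ for $1\le j\le H$. They are supported on different layers. It therefore suffices to show that $q_j=\|y_j\|_2^2$ satisfies
$$\sum_{j=1}^Hq_j\le6L+4\alpha\sqrt{HL}$$
on every sample path. This is clear if $L=H$, so assume $L=1/\eta$.

We use the Fourier splitting argument of Nash (1958). Let $y\ge0$ have total mass at most one, and put $q=\|y\|_2^2$. Split $y$ into sequences $y^x$, one for each state, indexed by the visit count. The matrix Λ convolves each sequence with ν.

The function $g=\sum_x|\widehat{y^x}|^2$ is at most one, and its average over $[-\pi,\pi]$ is $q$. Hence the frequencies $|\vartheta|\ge\pi q/2$ contribute at least $q/2$ to this average. At these frequencies, convexity gives
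$$|\hat\nu(\vartheta)|^2\le\lambda+\frac{\eta\,\alpha^2}{\alpha^2+4(1-\alpha)\sin^2(\vartheta/2)}\le1-\frac{\eta\,q^2}{2\alpha^2+q^2}.$$
The vector $y_{j+1}$ is either zero or a shift of $y_j$ multiplied by Λ. By Parseval's identity,
$$q_{j+1}\le q_j-\frac\eta6\,q_j\min\Big\{1,\frac{q_j^2}{\alpha^2}\Big\}.$$
By telescoping, the terms with $q_j\ge\alpha$ sum to at most $6/\eta$. Once $q_j<\alpha$, the quantity $q_j^{-2}$ increases by at least $\eta/(3\alpha^2)$ per step. So the $k$-th term below α is at most $\alpha\sqrt{3/(\eta k)}$. These terms sum to at most $4\alpha\sqrt{H/\eta}$. ∎

We now prove the upper bound. The hypotheses give α ≤ 1/2. Let $N$ be the number of visits to $s$ in the averaging window. It is binomial, with mean $\bar N\ge m/2$.

**The variance.** Apply (5) with weight one on each visit in the window. The event $\{i\le N\}$ belongs to $\mathcal F_{t_i}$. Bounding the sum over later visits as in Step One of Appendix A.4 gives $\mathbb E(NZ)^2\le\bar N\Sigma_{\alpha,\lambda}$.

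Theorem 3.3 gives $\mathbb E[Z^2\mid N]\le v(s)\le H$. A Chernoff bound gives $\mathbb P(N<\bar N/2)\le e^{-m/16}$. Hence
$$\mathbb EZ^2\le8\Sigma_{\alpha,\lambda}/m+He^{-m/16}.$$

**The initialization.** When $N\ge1$, θ is the conditional probability that a walker started in the window runs past the oldest episode. Condition on the window, and on the coins that decide at which layers the walker waits. Let $J$ be the number of these layers, so that $\mathbb E2^J\le e^{\eta H}$.

To run past the oldest episode, the walker must be waiting at the start of each of the $K/2$ older episodes, and it must board fewer than $J$ of them. It boards each with conditional probability at least $\alpha m/K$. Therefore
$$\mathbb E\theta\le\mathbb P(N=0)+\mathbb E2^J\Big(1-\frac{\alpha m}{2K}\Big)^{K/2}\le e^{-m/2}+e^{H/L-\alpha m/4}=e^{-m/2}+m^{-2}.$$

**Combining the bounds.** By (2) and Lemma C.1, the mean-square error is at most
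$$C\Big(\frac{\Sigma_0+L+\alpha\sqrt{HL}}m+\frac H{m^2}\Big).$$
If $H/L\ge\log m$, then $\alpha\sqrt{HL}\le12H^{3/2}/(m\sqrt L)$. Otherwise $\alpha\sqrt{HL}\le12L(\log m)^{3/2}/m\le CL$. Since $H\le H^{3/2}/\sqrt L$, the claim follows. ∎

### C.3 Proof of Theorem 3.4 (2)

Let $N$ be the total number of visits to $s$. For $i\le N$, let $\ell_i$ be the number of older episodes in the lane taken by visit $i$.

All layers of a lane are visited by the same episodes. So the displacement of a walker within its lane after $l$ layers is $Y_l=D_1+\dots+D_l$. Walker $i$ stays within the data with probability $p_i=\mathbb P_D(Y_{H-1}\le\ell_i)$.

Condition on all the states. The rewards are independent signs, and all weights are nonnegative. Dropping the cross terms between walkers, the conditional mean-square error is at least
$$\sum_{i\le N}a_i^2\sum_{l=0}^{H-1}\sum_{k\le\ell_i}\mathbb P(Y_l=k)^2+H\Big(1-\sum_{i\le N}a_ip_i\Big)^2.\tag{11}$$
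By Markov's inequality, the event
$$\Big\{N\le4m,\ \ \sum_{i\le N}a_i\ell_i\le4m\Big\}$$
has probability at least 1/2. We bound (11) on this event.

**Case 1: $\sum_ia_ip_i\le3/4$.** Then (11) is at least $H/16$. This suffices for both claimed bounds, because $L/m+H^{3/2}/(m^2\sqrt L)\le CH$ when $L>H/(64m)$.

**Case 2: $\sum_ia_ip_i>3/4$.** The set $I=\{i\le N:p_i\ge1/2\}$ has weight at least 1/2. Hence $\sum_{i\in I}a_i^2\ge1/(16m)$, and some $i\in I$ has $\ell_i\le8m$. In particular,
$$\mathbb P(Y_{H-1}\le8m)\ge1/2.\tag{12}$$

The terms with $k=0$ in (11) give $\sum_{l<H}\lambda^{2l}\ge L/8$, because $\lambda^{2l}\ge1/2$ for $l\le L/4$. So (11) is at least $L/(128m)$. If $(H-1)\eta<32$, then $L\ge H/64$, and this proves the claim.

Assume now that $(H-1)\eta\ge32$, so that $L=1/\eta$. Each delay has mean $\eta/\alpha$ and variance at most $2\eta/\alpha^2$. By Chebyshev's inequality,
$$\mathbb P\Big(Y_{H-1}\le\frac{(H-1)\eta}{2\alpha}\Big)\le\frac8{(H-1)\eta}\le\frac14.$$
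Comparing with (12) gives
$$\alpha\ge\frac{(H-1)\eta}{16m}\ge\frac{H}{32mL}.\tag{13}$$
Since α ≤ 1, Case 2 is impossible when $L\le H/(64m)$. This proves the first bound.

For the second bound, let $B=\sqrt{2H\eta}/\alpha\ge1$. Each $Y_l$ lies within $2B$ of its mean with probability at least 3/4. For $i\in I$, it is at most $\ell_i$ with probability at least 1/2. So it has mass at least 1/4 on a set of at most $5B$ integers not exceeding $\ell_i$. By the Cauchy–Schwarz inequality,
$$\sum_{k\le\ell_i}\mathbb P(Y_l=k)^2\ge\frac1{80B}.$$
Hence (11) is at least $H/(1280\,mB)=c\,\alpha\sqrt{HL}/m$. By (13), this is at least $c'H^{3/2}/(m^2\sqrt L)$. Together with the bound $L/(128m)$, this completes the proof. ∎

## D Proof of Theorem 3.5

Consider a renewal process started at 0, with increments drawn from ω. Let $r_j$ be the probability that $j$ is a renewal time. Then
$$\sum_{j\ge0}r_jz^j=\Big(1-\sum_{n<\infty}\omega_nz^n\Big)^{-1}.$$
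If $r_j=r$ for all $j\ge1$, this identity forces $\omega_n=r(1-r)^{n-1}$. Since ω is not geometric, there are $i,j\ge1$ with $r_i\ne r_j$.

The task is as follows. From $s$, the episode takes one of two disjoint deterministic paths to a state $x$, each with probability 1/2. The paths have lengths $i$ and $j$, and we call this length the *type* of the episode. State $x$ pays an independent fair sign and ends the episode. All other rewards are zero, and there is no discounting. The mean of $N$ returns has mean-square error $1/N$.

Number the episodes from the newest to the oldest, and extend the sequence indefinitely. Unrolling the updates represents each target at $s$ by a walker. At each renewal time, this walker moves to the $d$-th older episode through its current state, with probability $\alpha(1-\alpha)^{d-1}$.

Let $W_k$ be the total weight that the $N$ targets put on the reward of episode $k$. The signs are independent of the types. So for every $V_0$ and every burn-in, the mean-square error is at least $N^{-2}\,\mathbb E\sum_{k\le N}W_k^2$.

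A walker takes the path of length $i$ with probability 1/2. It then changes episode at $x$ with probability $r_i$, and in that case the new episode has a uniformly random type. The same holds for $j$. Thus the walker collects its reward in an episode of type $i$ with probability
$$p=\frac{1-r_i}2+\frac{r_i+r_j}4=\frac12+\frac{r_j-r_i}4.$$

The total displacement of a walker is finite, and its law does not depend on the starting episode. Hence the expected number of the $N$ walkers that end beyond episode $N$ is $o(N)$. Among the first $N$ episodes, the two types therefore receive expected total weights $Np+o(N)$ and $N(1-p)+o(N)$. Each type has $N/2$ episodes in expectation. Applying the Cauchy–Schwarz inequality to each type gives
$$\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_{k\le N}W_k^2\ge2p^2+2(1-p)^2=1+\frac{(r_i-r_j)^2}4.$$
This proves the theorem with $\delta=(r_i-r_j)^2/4$. For $n$-step TD with $2\le n<\infty$, we have $r_1=0$ and $r_n=1$, so δ = 1/4. ∎
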